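# Minimax uniform rates of censored conditional quantile estimation over an infinite-dimensional ball of functional indices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the conditional quantile of a randomly censored lifetime given a projection $\langle X,\theta\rangle$ of a Hilbertian covariate, simultaneously for all $\theta$ in an infinite-dimensional ball. No entropy condition is placed on the indices. We assume geometric $\alpha$-mixing, independent censoring, bounded and locally positive densities for the projections, Hölder smoothness of order $b\le1$, and a conditional distribution that is not flat at the quantile. If $X$ has $p>2$ moments, the minimax uniform rate is exactly $n^{-b/(2b+3+2/p)}$, and the kernel estimator attains it for sufficiently regular kernels. For bounded curves, uniformity in the index thus costs two extra dimensions. If $X$ is centred Gaussian and the ball is centred at its first eigenfunction, we find the exact rate for every covariance operator, in terms of a truncated Fredholm determinant. Finally, the kernel affects the exponent: for bounded curves, the one-sided quadratic kernel reaches only $b/(3b+3)$.

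**Keywords:** Conditional quantile, functional single index, random censorship, minimax rate, effective dimension, strong mixing

**MSC:** 62G05, 62G20, 62N02, 62R10

## 1 Introduction

Conditional quantiles are the basis of prediction intervals for lifetimes. When the covariate is a curve, a common simplification is to condition on one projection of it. The direction is nearly always chosen from the data, so the estimation error has to be controlled in all candidate directions at once.

The single functional index model is due to Ferraty *et al.* [8]. Attaoui *et al.* [1] obtained uniform rates for the conditional density, and Ling *et al.* [12] treated mixing samples. Bouchentouf *et al.* [4] considered the conditional distribution. Chen *et al.* [6] studied regression with an unknown functional index, and Hall and Yao [9] studied conditional distributions given a projection in finite dimension.

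Kadiri, Rabhi and Bouchentouf [10] state rates for censored conditional quantiles that are uniform over a set $\Theta$ of indices. In the manner of Ferraty *et al.* [7], they cover $\Theta$ by $d_n$ balls of radius $O(\log n/n)$, and $\log d_n$ enters the rate. Parts (i) and (iii) of their assumption (A4) force $\log d_n=O(\log n)$. The covariate is then functional, but the set of indices is essentially finite-dimensional.

We ask what this uniformity costs when $\Theta$ is a full ball, for which $d_n=\infty$. For a single index the optimal uniform rate is $(\log n/n)^{b/(2b+1)}$ (Stone [16]). Under the hypotheses of Section 2, the answer has three parts.

- With $p>2$ moments, the minimax rate over the ball is $n^{-b/(2b+3+2/p)}$ (Theorem 4.1).
- With a Gaussian covariate, it is $h_n^b$, where $nh_n^{2b+1}$ balances a truncated version of $\log\det(I+\Gamma/h_n^2)$ and $\Gamma$ is the covariance operator (Theorem 4.2). For Brownian motion this gives $n^{-b/(2b+2)}$.
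- The kernel used in the simulations of [10] has a jump, and loses a power of $n$ because of it (Theorem 4.3).

In the first two results the upper and lower bounds agree up to constants. Our mixing assumption is geometric, whereas that of [10] is arithmetic.

Dimension-free bounds for functions of projections are known in other settings. For independent bounded curves, the contraction method (Bartlett and Mendelson [2]) yields the rate $n^{-b/(2b+4)}$. Srebro *et al.* [15] showed how smoothness and small variance improve such bounds, up to logarithms. Boedihardjo [3] treats max-sliced Wasserstein distances in Hilbert space. Our upper bound uses a Gaussian perturbation of the index, a device we take from Langford and Shawe-Taylor [11] and Catoni [5]. The log-determinant is familiar as a complexity measure for Gaussian process methods (Seeger *et al.* [14]). We know of no earlier minimax rate for the present problem.

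## 2 The model and the estimates

### 2.1 The functional framework

Let $\mathcal H$ be a separable Hilbert space with orthonormal basis $e_0,e_1,\dots$, and let $(X_i,T_i)$ be a strictly stationary sequence in $\mathcal H\times[0,\infty)$. We observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=\mathbf 1_{T_i\le C_i}$ for $1\le i\le n$.

Fix $0<\gamma<\tau<1$. The condition $\gamma<\tau<1$ amounts to a choice of time unit. Put
$$F_\theta(t|u)=\mathbb P(T\le t\mid\langle X,\theta\rangle=u),\qquad \zeta_\theta(u)=\inf\{t:F_\theta(t|u)\ge\gamma\}.$$
At a curve $x$ one takes $u=\langle x,\theta\rangle$. We do not assume that $T$ depends on $X$ through one projection only.

In Section 3, $\Theta$ is any subset of $\{\|\theta\|\le2\}$. In Section 4 it is the ball
$$\mathbb B=\{e_0+v:\ v\perp e_0,\ \|v\|\le1\}.$$
This set consists of all directions within $45^\circ$ of $e_0$, normalised by $\langle\theta,e_0\rangle=1$. Some restriction of this kind is needed, since projections along a weakly null sequence degenerate.

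The error of an estimator $\tilde\zeta$ is
$$\operatorname{Err}(\tilde\zeta)=\sup_{\theta\in\Theta}\ \sup_{|u|\le1/4}|\tilde\zeta_\theta(u)-\zeta_\theta(u)|.$$
Outer expectations are used where necessary.

### 2.2 The estimators

We use the estimator of [10] with a single bandwidth $h\le1$:
$$\hat F_\theta(t|u)=\frac{\sum_i\frac{\delta_i}{\bar G_n(Y_i)}K\!\left(\frac{u-\langle X_i,\theta\rangle}{h}\right)H\!\left(\frac{t-Y_i}{h}\right)}{\sum_iK\!\left(\frac{u-\langle X_i,\theta\rangle}{h}\right)},\qquad \hat\zeta_\theta(u)=\tau\wedge\inf\{t\ge0:\hat F_\theta(t|u)\ge\gamma\},$$
with $0/0=0$. Here
$$\bar G_n(t)=\prod_{i:\,Y_i\le t,\ \delta_i=0}\Big(1-\frac1{\#\{j:Y_j\ge Y_i\}}\Big)$$
is the Kaplan–Meier estimator of the censoring survival function. The function $H$ is a distribution function with $H(-1)=0$ and $H(1)=1$. The kernel $K$ is bounded and nonnegative, vanishes outside $[-1,1]$, and has integral one.

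Call a function *regular* if it vanishes outside $[-1,1]$, is Lipschitz on $\mathbb R$, and has a derivative of bounded variation. The Epanechnikov kernel and the one-sided kernel $6y(1-y)\mathbf 1_{[0,1]}(y)$ are regular.

### 2.3 Assumptions on the functional variable and the censoring

Fix $b\in(0,1]$ and a constant $L$ that is sufficiently large in terms of $\gamma$ and $\tau$.

**(H1)** The strong mixing coefficients of $(X_i,T_i)$ satisfy $\alpha(k)\le e^{-k/L}$.

**(H2)** The $C_i$ are i.i.d. and independent of the sequence $(X_i,T_i)$. Their survival function $\bar G$ is continuous, and $\mathbb P(Y>\tau)\ge1/L$.

**(H3)** For $\theta\in\Theta$, the variable $\langle X,\theta\rangle$ has a density that is at most $L$ on $\mathbb R$ and at least $1/L$ on $[-\frac12,\frac12]$. For $i\ne j$, the pair $(\langle X_i,\theta\rangle,\langle X_j,\theta\rangle)$ has a density bounded by $L^2$.

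### 2.4 The nonparametric model

For all $\theta\in\Theta$, $u,u'\in[-\frac12,\frac12]$ and $t,t'\in[0,\tau]$, we assume:

**(H4)** $|F_\theta(t|u)-F_\theta(t'|u')|\le L(|u-u'|^b+|t-t'|)$.

**(H5)** $\zeta_\theta(u)\in[1/L,\tau-1/L]$ and $|F_\theta(t|u)-\gamma|\ge|t-\zeta_\theta(u)|/L$.

Throughout, $n$ is large. The constants $C,c>0$ depend only on $b,\gamma,\tau,L$, the kernels, and the fixed exponents in each statement. We write $P_n$ and $P$ for the empirical and true laws of $(X,Y,\delta)$.

## 3 Uniform almost complete convergence without entropy conditions

Let $A$ be an operator that is diagonal in some orthonormal basis, with entries $a_j\in(0,1]$. For $R>0$, define the effective dimension
$$\Lambda_h=\frac{R^2}{h^2}+\sum_j\log\frac1{a_j}+\log n.$$

**Theorem 3.1.** *Assume (H1)–(H5), and let $K$ be regular. Suppose that*
$$\mathbb P(\langle X,AX\rangle>R^2)\le h^{1+b}\quad\text{and}\quad\Lambda_h\le n^{1-c_0}h$$
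*for a fixed $c_0>0$. Then, with probability at least $1-Cn^{-2}$,*
$$\operatorname{Err}(\hat\zeta)\le C\Big(h^b+\sqrt{\frac{\Lambda_h}{nh}}\Big).$$

The exceptional probabilities are summable, so the bound holds almost completely. It also holds in expectation, because $\operatorname{Err}(\hat\zeta)\le\tau$.

*Proof.* Let $\mathcal W$ consist of the constant $1$ and the functions $w_t=\delta\mathbf 1_{Y\le t}/\bar G(Y)$ for $t\in n^{-1}\mathbb Z\cap[0,\tau]$. All of them are bounded by $L$. For a Borel set $\mathcal X\subset\mathcal H$ and a function $k$, put
$$\Delta(\mathcal X,k,h)=\sup_{\theta\in\Theta,\ |u|\le1/4,\ w\in\mathcal W}\Big|(P_n-P)\Big[\mathbf 1_{\mathcal X}(X)\,w\,k\Big(\frac{u-\langle X,\theta\rangle}h\Big)\Big]\Big|.$$
We need two intermediate results, both proved in Section 6.

**Lemma 3.1.** *Assume (H1)–(H5), $h\ge n^{c_0-1}$ and $\mathbb P(X\notin\mathcal X)\le h^{1+b}$. Whether or not $K$ is regular, with probability at least $1-Cn^{-2}$,*
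$$\operatorname{Err}(\hat\zeta)\le C\Big(h^b+\frac{\Delta(\mathcal X,K,h)}h+\sqrt{\frac{\log n}{nh}}\Big).$$

**Proposition 3.1.** *Assume (H1)–(H3), let $k$ be regular, and fix $\varepsilon\in(0,1)$. Suppose that $\langle x,Ax\rangle\le R^2$ on $\mathcal X$ and that $\mathbb P(X\in\mathcal X)\le\mu\le1$. Put*
$$V_h=h^\varepsilon\min(h,\mu)^{1-\varepsilon}.$$
*If $\Lambda_h\le n^{1-c_0}V_h$, then with probability at least $1-n^{-3}$,*
$$\Delta(\mathcal X,k,h)\le C\sqrt{V_h\Lambda_h/n}.$$

The theorem follows on taking $\mathcal X=\{x:\langle x,Ax\rangle\le R^2\}$ and $\mu=1$. ∎

**Corollary 3.1.** *Under (H1)–(H5) and with $K$ regular, $\operatorname{Err}(\hat\zeta)\to0$ almost completely for a suitable bandwidth sequence. No moment of $X$ is required.*

*Proof.* Take $A=I$, and choose $R(h)$ with $\mathbb P(\|X\|>R(h))\le h^{1+b}$. Let $h\to0$ slowly enough that $h\ge n^{-1/4}$ and $R(h)^2h^{-3}\le\sqrt n$. ∎

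## 4 Minimax rates of convergence

From now on $\Theta=\mathbb B$. For a class $\mathcal P$ of laws, put
$$\mathcal R_n(\mathcal P)=\inf_{\tilde\zeta}\ \sup_{\mathcal P}\ \mathbb E\operatorname{Err}(\tilde\zeta),$$
where the infimum is over all estimators. All our lower bounds hold already for independent, uncensored observations.

### 4.1 Covariates with finite moments

Let $\mathcal P_p$ be the class of laws that satisfy (H1)–(H5) and for which $\|X\|$ has $L^p$ norm at most $L$.

**Theorem 4.1.** *For $2<p\le\infty$,*
$$\mathcal R_n(\mathcal P_p)\asymp n^{-b/(2b+3+2/p)}.$$
*The estimator $\hat\zeta$ with a regular kernel and $h=n^{-1/(2b+3+2/p)}$ attains this rate, in expectation and almost completely.*

*Proof.* For $p=\infty$, the upper bound is Theorem 3.1 with $A=I$ and $R=L$.

Let $p<\infty$, and choose $\varepsilon$ with $p(1-\varepsilon)>2$. Put $R_l=2^lLh^{-1/p}$, and let $l^*$ be the least integer with $2^{-l^*p}\le h^b$. By Markov's inequality, the ball $\mathcal X=\{\|x\|\le R_{l^*}\}$ satisfies the condition of Lemma 3.1.

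Split this ball into $\mathcal X_0=\{\|x\|\le R_0\}$ and the shells $\mathcal X_l=\{R_{l-1}<\|x\|\le R_l\}$ for $1\le l\le l^*$. Apply Proposition 3.1 to each piece with $A=I$ and $R=R_l$. Take $\mu=1$ for $l=0$ and $\mu=2^{-(l-1)p}h$ otherwise. Then
$$V_h\asymp h\,2^{-lp(1-\varepsilon)},\qquad\Lambda_h\asymp4^l\,nh^{2b+1},\qquad\frac{\Lambda_h}{nV_h}\le Ch^{2b}2^{l^*(2+p)}\le Ch^{b(1-2/p)}.$$
The proposition therefore applies to all $O(\log n)$ pieces, and
$$\Delta(\mathcal X,K,h)\le Ch^{1+b}\sum_{l\ge0}2^{l(1-p(1-\varepsilon)/2)}\le Ch^{1+b}.$$
Lemma 3.1 now gives the upper bound. The lower bound is the next lemma.

**Lemma 4.1.** *For $2<p\le\infty$, $\mathcal R_n(\mathcal P_p)\ge c\,n^{-b/(2b+3+2/p)}$.* ∎

### 4.2 Gaussian covariates

Let $\Gamma$ be a trace class operator with eigenfunctions $e_j$ and eigenvalues $1=\lambda_0\ge\lambda_1\ge\dots\ge0$. Let $\mathcal P_\Gamma$ be the class of laws that satisfy (H1)–(H5) and have marginal $X\sim\mathcal N(0,\Gamma)$. Define
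$$D(h)=\sum_{j:\ \lambda_j\ge h^{2b+2}}\log\Big(1+\frac{\lambda_j}{h^2}\Big),\qquad h_n=\inf\{h\in(0,1]:D(h)\le nh^{2b+1}\}.$$
The function $D$ is nonincreasing, and $\log(1+h^{-2})\le D(h)\le h^{-2}\operatorname{tr}\Gamma$. Hence
$$c\,n^{-1/(2b+1)}\le h_n\le(\operatorname{tr}\Gamma/n)^{1/(2b+3)}.\tag{4.1}$$

**Theorem 4.2.** *For every such $\Gamma$,*
$$\mathcal R_n(\mathcal P_\Gamma)\asymp h_n^b,$$
*with constants that depend on $\Gamma$ only through a bound on its trace. Let $h=2h_n$, and let $\Pi$ be the projection onto the $e_j$ with $\lambda_j\ge h^{2b+2}$. With a regular kernel and bandwidth $h$, the estimator $\hat\zeta_{\Pi\theta}(u)$ attains this rate, in expectation and almost completely.*

*Proof.* The proposed estimator is $\hat\zeta$ computed from the curves $\Pi X_i$. These satisfy (H1)–(H5), because $\Pi\mathbb B\subset\mathbb B$.

Take $A=(I+\Pi\Gamma/h^2)^{-1}$, so that $\sum_j\log(1/a_j)=D(h)$. We can write
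$$h^{-2}\langle\Pi X,A\Pi X\rangle=\sum_jq_j\xi_j^2,$$
where the $\xi_j$ are independent standard normal variables and $q_j=\lambda_j/(\lambda_j+h^2)$ for the retained $j$. Thus $q_j\le1$ and $\sum q_j\le D(h)$, which gives
$$\mathbb E\exp\Big(\tfrac14\sum_j q_j\xi_j^2\Big)\le e^{D(h)/2}.$$
With $R^2=h^2(2D(h)+8\log n)$, the tail probability in Theorem 3.1 is therefore at most $n^{-2}\le h^{1+b}$. By (4.1), $\Lambda_h\le CD(h)\le Cnh^{2b+1}$. Theorem 3.1 shows that $\hat\zeta_{\Pi\theta}-\zeta_{\Pi\theta}$ is uniformly $O(h^b)$.

It remains to compare $\zeta_{\Pi\theta}$ with $\zeta_\theta$. The variable $\langle X,\theta-\Pi\theta\rangle$ is independent of $\langle X,\Pi\theta\rangle$ and has standard deviation at most $h^{1+b}$. Since $K$ has bounded variation, (H3) gives
$$\mathbb E\Big|K\Big(\frac{u-\langle X,\theta\rangle}h\Big)-K\Big(\frac{u-\langle X,\Pi\theta\rangle}h\Big)\Big|\le Ch^{1+b}.$$
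So the ratio $\mathbb E[K\,\mathbf 1_{T\le t}]/\mathbb EK$ changes by $O(h^b)$ when $\theta$ is replaced by $\Pi\theta$. By (H4), the two ratios are within $Ch^b$ of $F_\theta(t|u)$ and $F_{\Pi\theta}(t|u)$ respectively. Then (H5) gives $|\zeta_\theta(u)-\zeta_{\Pi\theta}(u)|\le Ch^b$.

The lower bound is the next lemma.

**Lemma 4.2.** *$\mathcal R_n(\mathcal P_\Gamma)\ge c\,h_n^b$.* ∎

**Remark 4.1.** Evaluating $D$ gives the following rates.

| Eigenvalues | Order of $D(h)$ | Minimax rate |
|---|---|---|
| finite rank | $\log(1/h)$ | $(\log n/n)^{b/(2b+1)}$ |
| $\lambda_j\asymp e^{-cj}$ | $\log^2(1/h)$ | $(\log^2n/n)^{b/(2b+1)}$ |
| $\lambda_j\asymp j^{-2r}$, $r>\frac12$ | $h^{-1/r}$ | $n^{-b/(2b+1+1/r)}$ |
| $\lambda_j\asymp1/(j\log^2j)$ | $h^{-2}/\log(1/h)$ | $(n\log n)^{-b/(2b+3)}$ |

Brownian motion corresponds to $r=1$.

The first step of the proof also works with $\Pi=I$, and then gives $\log\det(I+\Gamma/h^2)$ in place of $D(h)$. These two quantities have the same order in all four rows. In those cases the unprojected estimator $\hat\zeta$ is itself optimal.

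In the last row, the metric entropy of $\Gamma^{1/2}\mathbb B$ at radius $h$ has order $h^{-2}/\log^2(1/h)$, which is smaller than $D(h)$. The minimax rate is therefore not given by counting indices at the resolution of the bandwidth.

### 4.3 A kernel with a jump

The simulations in [10] use
$$K(y)=\tfrac32(1-y^2)\mathbf 1_{[0,1]}(y),\qquad H'(y)=\tfrac34(1-y^2)\mathbf 1_{[-1,1]}(y).$$

**Theorem 4.3.** *Use these kernels. There are $h_0,c>0$ such that, for every deterministic bandwidth $h\le h_0$,*
$$\sup_{\mathcal P_\infty}\mathbb E\operatorname{Err}(\hat\zeta)\ge c\,n^{-b/(3b+3)}.$$
*For $h=n^{-1/(3b+3)}$, the left side is $O(n^{-b/(3b+3)+\beta})$ for every $\beta>0$.*

For $b=1$, the jump changes the exponent from $1/5$ to $1/6$.

*Proof.* We begin with the upper bound. Put $\ell(y)=\min(1,y_+)$ and $\chi(y)=\ell(2y)-\ell(y)$. For any $J\ge0$,
$$K(y)=\tfrac32y(1-y)\mathbf 1_{[0,1]}(y)+\tfrac32\sum_{j<J}\chi(2^jy)+\tfrac32\big(\mathbf 1_{y\ge0}-\ell(2^Jy)\big).$$
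The first term and $\chi$ are regular. The last bracket lies between $0$ and $\psi(2^Jy)$, where $\psi(y)=(1-|y|)_+$ is also regular.

For small $\beta$, choose $J$ so that $\eta=2^{-J}h$ lies in $[n^{\beta-1/3},2n^{\beta-1/3}]$. Let $\mathcal X=\{\|x\|\le L\}$. Proposition 3.1, applied at the bandwidths $2^{-j}h$ with $A=I$, gives
$$\Delta(\mathcal X,K,h)\le C\sum_{j\le J}(n2^{-j}h)^{-1/2}+C\eta\le C\eta.$$
Lemma 3.1 gives the upper bound. The lower bound is the next lemma.

**Lemma 4.3.** *For these kernels and each $h\le h_0$, some law in $\mathcal P_\infty$ gives $\operatorname{Err}(\hat\zeta)\ge c\,n^{-b/(3b+3)}$ with probability at least $1/2$.* ∎

## 5 Remarks on the single index

Our upper bounds apply at any index $\hat\theta\in\mathbb B$ computed from the same sample, whether by cross-validation, principal components or pseudo-likelihood. They control $\hat\zeta_{\hat\theta}-\zeta_{\hat\theta}$, without sample splitting and without any convergence of $\hat\theta$. They do not say whether $\hat\theta$ is a good index.

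The bandwidths are not adaptive: they depend on $b$ and on $p$ or $\Gamma$. We have not treated arithmetic mixing, smoothness $b>1$, or the flat quantiles allowed in [10].

## 6 Proofs of technical lemmas

We use Theorem 2 of Merlevède, Peligrad and Rio [13] in the following form. Let $(Z_i)$ be stationary and centred, with $|Z_i|\le M$ and $\alpha(k)\le e^{-k/L}$. Put $v^2=\operatorname{Var}Z_0+2\sum_{k\ge1}|\operatorname{Cov}(Z_0,Z_k)|$. Then
$$\log\mathbb E\exp\Big(\lambda\sum_{i=1}^nZ_i\Big)\le C\lambda^2(nv^2+M^2)\qquad\text{for }|\lambda|\le\frac c{M\log^2n}.\tag{6.1}$$
By (H2), the sequence $(X_i,Y_i,\delta_i)$ satisfies the mixing bound in (H1). Throughout, $g(y)=e^{-y^2/2}$.

**Proof of Lemma 3.1.** The empirical versions of $\mathbb P(Y\ge t)$ and $\mathbb P(Y\le t,\delta=0)$ have uniform errors at most $C\sqrt{\log n/n}$, with probability at least $1-Cn^{-2}$. This follows from (6.1) and a union bound over $O(n)$ monotone brackets.

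On this event, the proportion at risk is at least $1/(2L)$ throughout $[0,\tau]$. Integration by parts shows that the Nelson–Aalen estimator of $-\log\bar G$ has uniform error $O(\sqrt{\log n/n})$ on that interval. It differs from $-\log\bar G_n$ by $O(1/n)$. Hence
$$\sup_{t\le\tau}|\bar G(t)/\bar G_n(t)-1|\le C\sqrt{\log n/n}.$$

Next apply (6.1) to $\mathbf 1_{X_i\notin\mathcal X}$, for which $v^2\le Ch^{1+b}\log n$. With probability at least $1-Cn^{-2}$,
$$P_n(X\notin\mathcal X)\le C\big(h^{1+b}+n^{-1}\log^3n\big).$$

Let $\rho$ be the bracket in the statement of the lemma. We may suppose that $\rho$ is small, since otherwise the claim is trivial. Write $K$ for $K((u-\langle X,\theta\rangle)/h)$. We have shown that $|(P_n-P)(wK)|\le Ch\rho$ uniformly in $\theta$, $u$ and $w$. Also $PK\ge h/L$.

For $t\in[2h,\tau-2h]$, choose $t_\pm\in n^{-1}\mathbb Z$ with $h\le\pm(t_\pm-t)\le2h$. Then
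$$\mathbf 1_{Y\le t_-}\le H((t-Y)/h)\le\mathbf 1_{Y\le t_+}.$$
Since $\mathbb E[w_t|X,T]=\mathbf 1_{T\le t}$, hypothesis (H4) gives $P(w_{t_\pm}K)/PK=F_\theta(t|u)+O(h^b)$. It follows that $|\hat F_\theta(t|u)-F_\theta(t|u)|\le C\rho$ uniformly. Finally, $\hat F$ is nondecreasing in $t$, so (H5) gives the result. ∎

**Proof of Proposition 3.1.** Let $Z(\eta)$ be defined like $\Delta(\mathcal X,g,\eta)$, but with the supremum over $|u|\le2$. We first show that, with probability at least $1-n^{-3}$,
$$Z(\eta)\le C\Big(\sqrt{\frac{V_\eta\Lambda_\eta}n}+\frac{\Lambda_\eta\log^2n}n\Big)\qquad\text{for all }\eta\in[n^{-2},1].\tag{6.2}$$

*Step 1: perturbing the index.* Fix $\eta$, $u$ and $w$, and use coordinates in which $A$ is diagonal. Put $\sigma^2=\eta^2/(2R^2)$. On $\mathbb R^{\mathbb N}$, define the product measures
$$\pi=\bigotimes_j\mathcal N(0,\sigma^2),\qquad\rho_\theta=\bigotimes_j\mathcal N(\theta_j,\sigma^2a_j).$$
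Their Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\rho_\theta,\pi)=\frac12\sum_j\Big(\frac{\theta_j^2}{\sigma^2}+a_j-1-\log a_j\Big)\le4\Lambda_\eta.$$

For $\vartheta\in\mathbb R^{\mathbb N}$, let $\langle x,\vartheta\rangle=\sum x_j\vartheta_j$ when the series converges, and $0$ otherwise. Under $\rho_\theta$, this variable has law $\mathcal N(\langle x,\theta\rangle,\sigma^2\langle x,Ax\rangle)$.

For $x\in\mathcal X$, put $\eta_x^2=\eta^2-\sigma^2\langle x,Ax\rangle$, which lies in $[\eta^2/2,\eta^2]$. Define
$$f_\vartheta(x)=\frac\eta{\eta_x}\,g\Big(\frac{u-\langle x,\vartheta\rangle}{\eta_x}\Big),\qquad g_\theta(x)=g\Big(\frac{u-\langle x,\theta\rangle}\eta\Big),$$
and set both functions to zero outside $\mathcal X$. Variances add under convolution, so
$$0\le f_\vartheta\le\sqrt2,\qquad\int f_\vartheta\,d\rho_\theta=g_\theta,\qquad\int f_\vartheta^2\,d\rho_\theta\le\sqrt2\,g_\theta.\tag{6.3}$$

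*Step 2: the averaged variance.* Let $Z_i(\vartheta)$ be the centred version of $w(Y_i,\delta_i)f_\vartheta(X_i)$, and let $v^2(\vartheta)$ be its quantity $v^2$ from (6.1). By (6.3) and (H3),
$$\int\operatorname{Var}Z_0\,d\rho_\theta\le C\,\mathbb Eg_\theta(X)\le C\min(\eta,\mu).$$
Put $\nu=\min(\eta^2,\mu)$. For $k\ge1$, the Cauchy–Schwarz inequality in $\vartheta$ and (H3) give
$$\int|\operatorname{Cov}(Z_0,Z_k)|\,d\rho_\theta\le C\,\mathbb E\sqrt{g_\theta(X_0)g_\theta(X_k)}+C\big(\mathbb E\sqrt{g_\theta(X_0)}\big)^2\le C\nu.$$
The same integral is at most $C\alpha(k)$. The sum over $k$ is therefore at most
$$C\nu\log(e/\nu)\le C\nu^{\varepsilon/2}\nu^{1-\varepsilon}\le CV_\eta.$$
Hence $\int v^2\,d\rho_\theta\le CV_\eta$ for every $\theta\in\Theta$.

*Step 3: all indices at once.* Choose
$$\lambda=\min\Big\{\sqrt{\frac{\Lambda_\eta}{nV_\eta}},\ \frac c{\log^2n}\Big\},\qquad\Phi(\vartheta)=\pm\lambda\sum_{i=1}^nZ_i(\vartheta)-C\lambda^2\big(nv^2(\vartheta)+1\big).$$
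By (6.1), $\mathbb E\int e^\Phi d\pi\le1$. So $\log\int e^\Phi d\pi\le12\log n$ outside an event of probability at most $n^{-12}$.

Jensen's inequality gives, for every $\theta$,
$$\int\Phi\,d\rho_\theta\le\mathrm{KL}(\rho_\theta,\pi)+\log\int e^\Phi d\pi.$$
Using (6.3) and Step 2, we obtain simultaneously for all $\theta\in\Theta$
$$\pm\,n(P_n-P)(wg_\theta)\le C\lambda(nV_\eta+1)+C\Lambda_\eta/\lambda.$$
This is the bound in (6.2) for the chosen $\eta$, $u$ and $w$.

Take a union bound over both signs, over $\mathcal W$, and over grids of mesh $n^{-3}$ for $u$ and $\eta$. There are $O(n^7)$ cases. Moving to the nearest grid point changes $g_\theta$ by $O(1/n)$. This proves (6.2).

*Step 4: regular kernels.* Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density. Since $\partial_s\varphi_s=s\varphi_s''$,
$$k(y)=\frac1{\sqrt{2\pi}}\Big[\int g(y-z)k(z)\,dz-\int_0^1\!\!\int g\Big(\frac{y-z}s\Big)\,k''(dz)\,ds\Big].$$
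Here $k''$ is a finite signed measure on $[-1,1]$. Therefore
$$\Delta(\mathcal X,k,h)\le CZ(h)+C\int_0^1Z(sh)\,ds.$$

Put $r=\Lambda_h/(nV_h)$, so that $n^{-1}\le r\le n^{-c_0}$, and put $s_0=r^{1/(2+\varepsilon)}$. The hypothesis gives $h\ge1/n$, so $s_0h\ge n^{-2}$. We have $V_{sh}\le s^\varepsilon V_h$ and $\Lambda_{sh}\le\Lambda_h/s^2$. For $s\ge s_0$, inequality (6.2) thus gives
$$Z(sh)\le CV_h\big(\sqrt r\,s^{\varepsilon/2-1}+r\,s^{-2}\log^2n\big).$$

For $s<s_0$, use $0\le g(y/s)\le g(y/s_0)$ and the fact that $1\in\mathcal W$. This yields
$$Z(sh)\le C\big(Z(s_0h)+V_{s_0h}\big)\le CV_h\,s_0^\varepsilon\log^2n.$$
Integrating over $s$, we get
$$\Delta(\mathcal X,k,h)\le CV_h\big(\sqrt r+r^{(1+\varepsilon)/(2+\varepsilon)}\log^2n\big)\le CV_h\sqrt r.$$
The last step holds because $(1+\varepsilon)/(2+\varepsilon)>\frac12$ and $r\le n^{-c_0}$. ∎

**A family of laws for the lower bounds.** Take i.i.d. data with $C_i$ uniform on $[1,2]$ and
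$$\mathbb P(T\le t|X)=t+t(1-t)m(X),\qquad0\le t\le1,$$
where $|m|\le\frac12$. No observation is censored. Writing $m_\theta(u)=\mathbb E[m(X)\mid\langle X,\theta\rangle=u]$, we have $F_\theta(t|u)=t+t(1-t)m_\theta(u)$. The conditional density of $T$ lies in $[\frac12,\frac32]$. Three facts follow.

(a) Suppose that, on $[-\frac12,\frac12]$, every $m_\theta$ is bounded by $c_1h^b$ and has Lipschitz constant at most $c_1h^{b-1}$. If $c_1$ is small, then (H4) and (H5) hold.

(b) In that case $\zeta_\theta(u)$ is a fixed bi-Lipschitz function of $m_\theta(u)$.

(c) For a common law of $X$, the samples generated by $m$ and $m'$ have Kullback–Leibler divergence at most $Cn\,\mathbb E(m-m')^2$.

We use Fano's and Assouad's lemmas (see [17, Chapter 2]), the second in the following form. Let hypotheses be indexed by sign vectors $\omega$. Suppose that any two are separated in the loss by at least $\sum_jp_j\mathbf 1_{\omega_j\ne\omega'_j}$, and that neighbours have divergence at most $\frac12$. Then the minimax risk is at least $\frac18\sum_jp_j$.

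Below, $\kappa>0$ is a sufficiently small constant.

**Proof of Lemma 4.1.** Put $h=n^{-1/(2b+3+2/p)}$, $R=h^{-1/p}$ and $d=\lfloor R^2/(4h^2)\rfloor$. Then $d\asymp nh^{2b+1}$. Recall that $\psi(y)=(1-|y|)_+$.

Let $U$ be uniform on $[-1,1]$. Let $J\in\{0,\dots,d\}$ satisfy $\mathbb P(J=j|U)=\psi(U/h)/(2d)$ for $j\ge1$. Define
$$X=Ue_0+R\,\mathbf 1_{J\ge1}e_J,\qquad m(X)=\kappa h^b\,\omega_J\mathbf 1_{J\ge1},\qquad\omega\in\{-1,1\}^d.$$
Since $\mathbb P(J\ge1)=h/4$, the $L^p$ norm of $\|X\|$ is at most $2$.

For $\theta=e_0+v$, the density of $\langle X,\theta\rangle$ is $q_v/2$, where
$$q_v(u)=\mathbf 1_{[-1,1]}(u)-\tfrac12\psi(u/h)+\frac1{2d}\sum_{j=1}^d\psi\Big(\frac{u-Rv_j}h\Big).$$
We have $q_v\le\frac32$ everywhere and $q_v\ge\frac12$ on $[-1,1]$, so (H3) holds. Moreover,
$$m_\theta(u)=\frac{\kappa h^b}{2d\,q_v(u)}\sum_{j=1}^d\omega_j\,\psi\Big(\frac{u-Rv_j}h\Big),$$
so (a) applies.

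Given $\omega\ne\omega'$, we may assume that $S=\{j:\omega_j>\omega_j'\}$ contains at least half of the coordinates where they differ. Take $v=(2h/R)\sum_{j\in S}e_j$, which has norm at most $1$. At $u=2h$, the two values of $m_\theta(u)$ differ by at least $\frac23\kappa h^b|S|/d$.

By (c), neighbouring hypotheses have divergence at most $C\kappa^2nh^{2b+1}/d\le\frac12$. Assouad's lemma gives the lower bound $ch^b$. ∎

**Proof of Lemma 4.2.** Put $h=h_n/2$ and $N=nh^{2b+1}$. Then $D(h)>N\ge D(2h_n)/64$, so $N\to\infty$ by (4.1). Write $X=Ue_0+\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_je_j$, with independent standard normal coordinates. Each projection along $\mathbb B$ has variance in $[1,2]$, so (H3) holds.

Split the sum defining $D(h)$ according to whether $\lambda_j>20h^2$. At least one part exceeds $N/2$.

*Case 1: the terms with $\lambda_j>20h^2$ contribute more than $N/2$.* Consider the unit ball in the coordinates $j\ge1$ with $\lambda_j>20h^2$. Choose a maximal subset $\mathcal V$ that is $2h$-separated in the norm $\|\Gamma^{1/2}\cdot\|$. Comparison of volumes gives
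$$|\mathcal V|\ge\prod_j\frac{\sqrt{\lambda_j}}{2h}\ge\prod_j\Big(1+\frac{\lambda_j}{h^2}\Big)^{1/4}.$$
For $\theta'\in e_0+\mathcal V$ and $u'\in h\mathbb Z\cap[-\frac14,\frac14]$, take
$$m(X)=\kappa h^b\,g\Big(\frac{\langle X,\theta'\rangle-u'}h\Big).$$
The logarithm of the number of hypotheses is at least $cN$. Here the choice of $u'$ accounts for the term $j=0$ of $D(h)$.

Given $\langle X,\theta\rangle=u$, the variable $\langle X,\theta'\rangle$ has law $\mathcal N(\beta u,s^2)$ with $|\beta|\le\sqrt2$. Hence (a) applies. Write $\theta=e_0+v$ and $\theta'=e_0+v'$. Since $\|\Gamma^{1/2}v\|\le1$,
$$s^2=(1-\beta)^2+\|\Gamma^{1/2}(v'-\beta v)\|^2\ge\tfrac12\|\Gamma^{1/2}(v'-v)\|^2.$$

Under the hypothesis indexed by $(\theta,u)$, we have $m_\theta(u)=\kappa h^b$. Under any other hypothesis $(\theta',u')$, the value $m_\theta(u)$ is at most $\kappa h^b/\sqrt2$. Indeed, either $\theta'\ne\theta$, and then $s\ge h$, or $\theta'=\theta$ and $|u'-u|\ge h$.

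By (c), all pairwise divergences are at most $C\kappa^2N$. Fano's lemma gives the lower bound $ch^b$.

*Case 2: the remaining terms contribute more than $N/2$.* Each of them satisfies $h^{2b+2}\le\lambda_j\le20h^2$, and $\log(1+x)\le x$. As $N\to\infty$, we can choose a set $\mathcal J$ of these indices such that
$$\Sigma:=\sum_{j\in\mathcal J}\lambda_j\in[Nh^2/2,\ Nh^2].$$
Then $|\mathcal J|\le Nh^{-2b}=nh$. For $\omega\in\{-1,1\}^{\mathcal J}$, put
$$W=\frac\kappa{\sqrt{nh}}\sum_{j\in\mathcal J}\omega_j\xi_j,\qquad m(X)=\tfrac12\,g(U/h)\sin W.$$
Note that $\operatorname{Var}W\le\kappa^2$.

For $\theta=e_0+v$, write $s^2=\operatorname{Var}\langle X,v\rangle$ and $z=\operatorname{Cov}(W,\langle X,v\rangle)$. Then $s^2\le1$ and
$$|z|\le\kappa\sqrt{\Sigma/(nh)}\le\kappa h^{1+b}.$$

Put $\bar h=h/\sqrt{1+h^2}$ and $\varsigma^2=\bar h^2+s^2$. Multiplying the law of $U$ by $g(U/h)$ produces $\bar h$ times the law $\mathcal N(0,\bar h^2)$, and leaves the other coordinates unchanged. Under the new law, $\langle X,\theta\rangle$ is $\mathcal N(0,\varsigma^2)$. Given $\langle X,\theta\rangle=u$, the variable $W$ is normal with mean $zu/\varsigma^2$ and variance $\operatorname{Var}W-z^2/\varsigma^2$. Therefore
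$$m_\theta(u)=\frac{\bar h\,\varphi_\varsigma(u)}{2\varphi_{\sqrt{1+s^2}}(u)}\ \exp\Big(-\frac{\operatorname{Var}W-z^2/\varsigma^2}2\Big)\ \sin\frac{zu}{\varsigma^2}.\tag{6.4}$$
The exponential factor lies in $[e^{-1/2},1]$ and does not depend on $u$. Since $\varsigma\ge\bar h$, on $[-\frac12,\frac12]$ we have $|m_\theta|\le C|z|/h$ and $|m_\theta'|\le C|z|/h^2$. So (a) applies.

Suppose that $\omega$ and $\omega'$ differ exactly on the set $S$. Put $\Sigma_S=\sum_{j\in S}\lambda_j$ and
$$v=\Sigma_S^{-1/2}\sum_{j\in S}\omega_j\sqrt{\lambda_j}\,e_j.$$
Then $\|v\|=1$ and $s^2\le20h^2$. The two values of $z$ are $\pm\kappa\sqrt{\Sigma_S/(nh)}$. By (6.4), the two values of $m_\theta(h)$ have opposite signs and differ by at least
$$\frac{c\kappa}h\sqrt{\frac{\Sigma_S}{nh}}\ge c'\kappa h^b\,\frac{\Sigma_S}\Sigma.$$
By (c), neighbours have divergence at most $Cn\cdot h\cdot\kappa^2/(nh)\le\frac12$. Assouad's lemma again gives $ch^b$. ∎

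**Proof of Lemma 4.3.** Let $U$ be uniform on $[-1,1]$. Both laws below have $\zeta_\theta(0)=\gamma$ for every $\theta$, and no censoring. Put
$$S_\theta(t)=\sum_iK\Big(\frac{-\langle X_i,\theta\rangle}h\Big)\Big[H\Big(\frac{t-T_i}h\Big)-\gamma\Big].$$
If $S_\theta(t)>0$, then $\hat\zeta_\theta(0)\le t$.

*Large bandwidths: $n^{-1/(3b+3)}<h\le h_0$.* Take $X=Ue_0$ and $m(X)=\kappa|U|^b$. This law belongs to $\mathcal P_\infty$. For $t$ near $\gamma$, the symmetry of $H'$ gives
$$\mathbb ES_{e_0}(t)=\frac{nh}2\Big[t-\gamma+\kappa h^b\big(t(1-t)-h^2/5\big)\int y^bK(y)\,dy\Big].$$
At $t=\gamma-ch^b$, with $c$ and $h_0$ small, this is at least $c'nh^{1+b}$. The standard deviation is $O(\sqrt{nh})=o(nh^{1+b})$. Thus $\operatorname{Err}(\hat\zeta)\ge ch^b$ with probability tending to one.

*Small bandwidths: $h\le n^{-1/(3b+3)}$.* Take $m=0$ and $X=Ue_0+e_J$, where $J$ is uniform on $\{1,\dots,n^3\}$ and independent of $U$. A vector $v$ of norm at most $1$ has at most four coordinates larger than $\frac12$ in absolute value. So (H3) holds, and the law belongs to $\mathcal P_\infty$.

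With probability tending to one, the $J_i$ are distinct, and the set
$$I=\{i:0<U_i\le n^{-1/3},\ T_i\le\gamma/2\}$$
has $(\gamma/4+o(1))\,n^{2/3}$ elements. These observations have weight zero at the index $e_0$. Put
$$v=-\sum_{i\in I}\Big(U_i+\tfrac12\min(h,n^{-1/3})\Big)e_{J_i}.$$
Then $\|v\|^2\le\frac94n^{-2/3}|I|<1$, so $e_0+v\in\mathbb B$. At this index, each observation in $I$ has weight at least $K(\frac12)>1$, and all other weights are unchanged.

Let $c=\gamma(1-\gamma)/4$ and $t=\gamma-cn^{-b/(3b+3)}$. Then
$$S_{e_0+v}(t)\ge S_{e_0}(t)+(1-\gamma)|I|=S_{e_0}(t)+(c+o(1))\,n^{2/3}.$$
The variable $S_{e_0}(t)$ has mean $-nh(\gamma-t)/2\ge-cn^{2/3}/2$ and standard deviation $O(\sqrt n)$. Hence $S_{e_0+v}(t)>0$ with probability tending to one, and then $\operatorname{Err}(\hat\zeta)\ge cn^{-b/(3b+3)}$. ∎
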